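# Damped RECAPP: The Optimal Tradeoff Between Acceleration and Warm Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point methods warm-start each subproblem from earlier solutions. The RECAPP framework of Carmon, Jambulapati, Jin and Sidford measures the quality of such a start by a two-term gap $E$, which the subproblem solver must shrink by a constant factor. We ask how small the gaps themselves can be made. For condition number $\kappa$ and initial suboptimality $\Delta$, we prove that every method, whatever its warm-start rule, has $\sum_t E_t^{1/3}=\Omega((\kappa\Delta)^{1/3})$ in the worst case. A method that solves $N$ subproblems therefore has *length* $\sum_t\sqrt{E_t}=\Omega(\sqrt{\kappa\Delta/N})$. A damped version of RECAPP attains this bound, up to a constant, for every $N$ from the accelerated iteration count up to $\kappa/\log\kappa$. Without strong convexity the tradeoff gains a logarithm, which we show is necessary. We apply these results to two problems. For a gradient oracle that answers only within Bregman divergence $\delta$ of an earlier answer, locality costs $\Theta((\kappa\Delta/\delta)^{1/3}+\sqrt{(\Delta/\delta)\log\kappa})$ queries. For minimizing $\max_y f(x,y)$, we determine how far the best response must travel.

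## 1 Introduction

Proximal point methods minimize a convex function $F$ by repeatedly approximating

$$\mathrm{prox}(s)=\arg\min_x\Big\{F(x)+\frac\lambda2\|x-s\|^2\Big\}.$$

If $F$ is $\gamma$-strongly convex and $\kappa=1+\lambda/\gamma$, the plain method halves the suboptimality in $O(\kappa)$ steps. Its accelerated variants need only $O(\sqrt\kappa)$ steps [7, 8, 12]. All of them rely on consecutive subproblems being similar, so that one solution helps to find the next.

Carmon, Jambulapati, Jin and Sidford [6] found a useful measure of this similarity. Their method, RECAPP, gives the subproblem solver two reference points and asks it to reach an error of one eighth of

$$E=\frac\lambda2\|x_{\rm init}-p\|^2+V^F_p(x_{\rm prev}),\qquad p=\mathrm{prox}(s).$$

Here $V^F$ is the Bregman divergence of $F$ itself. This term controls the variance of SVRG on finite sums. On objectives of the form $\max_y f(x,y)$, it controls the displacement of the maximizing $y$.

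In that work only the relative decrease of $E$ matters. In other settings its size matters as well. Newton's method is fast only when started close to the solution, and continuation methods pay for the distance they cover. If $y$ describes agents reacting to prices $x$, every change in $y$ is a real adjustment. In these cases a natural cost of a run is its *length* $\mathcal L=\sum_t\sqrt{E_t}$. This suggests a question:

> How short can a run be, given the number of subproblems it may solve?

With exact solves, the potential argument of [6] gives $\sum_t t^2E_t=O(\lambda R^2)$, where $R$ is the distance to a minimizer. Hence $\mathcal L=O(R\sqrt\lambda)$. With constant momentum and initial suboptimality $\Delta$, the same argument gives $\mathcal L=O(\kappa^{1/4}\sqrt\Delta)$. Neither bound improves when more subproblems are allowed. Nor do they say whether better warm starts, such as extrapolated or learned ones, could remove the factor $\kappa^{1/4}$.

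We show that the optimal length with $N$ subproblems is $\Theta(\sqrt{\kappa\Delta/N})$, for all $N$ from the accelerated count up to $\kappa/\log\kappa$. Thus running $m$ times faster makes the run $\sqrt m$ times longer, and no warm-start rule avoids this. The upper bound uses only the RECAPP error criterion. The lower bound holds for randomized methods with exact proximal points. Table 1 lists this result and its consequences.

| Setting | Cost | Upper bound | Terms shown necessary | Ref. |
|---|---|---|---|---|
| Strongly convex, $N$ calls | length | $\sqrt{\kappa\Delta/N}+\sqrt{\Delta\log\kappa}$ | first | Thms. 1, 2 |
| Convex, $N$ calls | length | $R\sqrt{\lambda/N}\log\frac\Delta\epsilon+\sqrt{\Delta\log\frac{\lambda R^2}{\Delta}}$ | first | Props. 1, 2 |
| Smooth, $N$ gradients | Bregman length | $\sqrt{\kappa\Delta/N}+\sqrt{\Delta\log\kappa}$ | both | Thm. 3 |
| $\delta$-local gradients | queries | $\sqrt\kappa\log\frac\Delta\epsilon+(\frac{\kappa\Delta}\delta)^{1/3}+\sqrt{\frac\Delta\delta\log\kappa}$ | last two | Thm. 4 |
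| $\max_yf$, $N$ best responses | travel of $y$ | $\frac L\mu\sqrt{\frac{\Delta}{\gamma N}}+\sqrt{\frac\Delta\mu\log\kappa}$ | first | Thm. 5 |

**Table 1.** Bounds up to constant factors, for accuracy $\epsilon$ and large $\kappa$. The budget $N$ is at least the accelerated iteration count. In the last row, $f$ is $L$-smooth and $\mu$-strongly concave in $y$.

**Technical overview.** Writing $x_t\approx\mathrm{prox}(s_t)$, our method is

$$s_{t+1}=(1-\eta)s_t+\eta x_t+(1-\alpha)(x_t-x_{t-1}),\qquad \alpha=\sqrt{\eta/\kappa}.$$

For $\eta=1$ this has the form of the accelerated proximal point method. A small $\eta$ weakens the gradient force, but keeps the friction that the proximal map exerts in curved directions. The gaps $E_t$ are bounded by the energy lost to that friction, and only $O(\eta\Delta)$ energy is available. A second potential shows that the error still halves in $O(\sqrt{\kappa/\eta})$ steps. Taking $\eta=\kappa/N^2$ gives the upper bound.

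For the lower bound, we place many constraints with hidden normals along the way to the optimum. Advancing by $r$ forces a displacement of order $r^{3/2}$ in directions that the method has not seen. So $E_t^{1/3}$ is at least proportional to the progress made in step $t$.

## 2 Additional Related Work

**Inexact proximal acceleration.** Earlier analyses bound the number of subproblems and the accuracy they require [6, 7, 11, 12]. We take the error criterion from [6], and the multilevel Monte Carlo (MLMC) estimator from [2, 4, 6]. Shifting the previous solution along with the center is a warm-start rule of Lin, Mairal and Harchaoui [12]. Bregman terms between consecutive accelerated iterates also appear in [10]. We know of no earlier tradeoff between their sum and the number of iterations.

**Hessian-driven damping.** Our recursion belongs to the known family of momentum methods with a gradient-difference term [1, 3, 18]. Our two potentials are discrete versions of the energy and anchor functions used in that literature. The new elements are the parameter regime, the bound on the gaps, and its optimality.

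**Ball oracles.** Carmon et al. [5] show that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient. Their lower bound covers every oracle that reveals $F$ on such a ball. The special case of Theorem 2 in which all gaps share one upper bound is therefore essentially theirs. Our instance is not tuned to a radius, and it gives one inequality for unequal, adaptively chosen gaps. Their algorithm may jump freely between balls, which the oracle of Theorem 4 forbids. Hiding random directions is a standard device [15, 19].

**Movement of iterates.** Euclidean path lengths of gradient descent are studied in [9], and movement in other norms in [13]. Yu and Zhao [20] use a gradient-difference correction to control the Bregman movement of a given function in online learning. Length in a Hessian metric is the classical cost measure for short-step interior-point methods [17]. In our setting the metric comes from the unknown objective.

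**Paper organization.** Section 3 fixes notation. Section 4 presents the method and the matching bounds. Sections 5 and 6 treat smooth and max-structured problems, and Section 7 discusses limitations. The appendices contain the full proofs.

## 3 Preliminaries

**General notation.** The function $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex, so it may include constraints. Its minimum value is $F^\star$, and $\bar x\in\operatorname{dom}F$ is the starting point. Norms are Euclidean. We write

$$F^\lambda_s(x)=F(x)+\tfrac\lambda2\|x-s\|^2,\qquad \Phi(s)=\min_xF_s^\lambda(x),\qquad \mathrm{err}_s(x)=F_s^\lambda(x)-\Phi(s).$$

Strong convexity of $F_s^\lambda$ gives $\mathrm{err}_s(x)\ge\frac\lambda2\|x-\mathrm{prox}(s)\|^2$.

**The Moreau envelope.** We use the following standard facts [14, 16]. The envelope $\Phi$ is convex and $\lambda$-smooth, its minimum is $F^\star$, and $\nabla\Phi(s)=\lambda(s-\mathrm{prox}(s))\in\partial F(\mathrm{prox}(s))$. If $F$ is $\gamma$-strongly convex, then $\Phi$ is $(\lambda/\kappa)$-strongly convex for $\kappa=1+\lambda/\gamma$. Conversely, every $\lambda$-smooth and $(\lambda/\kappa)$-strongly convex function is the envelope of such an $F$.

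**Divergences.** For $p=\mathrm{prox}(s)$, let

$$V^F_p(x)=F(x)-F(p)-\lambda\langle s-p,\,x-p\rangle .$$

For a differentiable function restricted to a convex set, this is at least the divergence defined through $\nabla F(p)$ in [6]. The symmetrized divergence of $\Phi$ is

$$S(s,s')=\langle\nabla\Phi(s)-\nabla\Phi(s'),\,s-s'\rangle\ \ge\ \tfrac1\lambda\|\nabla\Phi(s)-\nabla\Phi(s')\|^2. \tag{1}$$

## 4 Framework

We first define the oracle and the method, and then state the upper and lower bounds.

### 4.1 Methods and Key Definitions

**Definition 1 (ApproxProx, after [6]).** For $s,x_{\rm init}\in\mathbb R^d$, $x_{\rm prev}\in\operatorname{dom}F$ and $p=\mathrm{prox}(s)$, the *gap* is

$$E(s;x_{\rm init},x_{\rm prev})=\tfrac\lambda2\|x_{\rm init}-p\|^2+V^F_p(x_{\rm prev}).$$

A call to $\mathrm{ApproxProx}(s;x_{\rm init},x_{\rm prev})$ returns $x$ with $\mathbb E\,\mathrm{err}_s(x)\le E/8$, conditionally on the past.

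Unlike [6], we allow $s$ and $x_{\rm init}$ to be infeasible. Expanding the square shows that $E(s;x,x)=\mathrm{err}_s(x)$.

**Definition 2 (Length).** A *proximal scheme* is a randomized algorithm that accesses $F$ only through ApproxProx. Its *length* $\mathcal L$ is the sum of $\sqrt E$ over all of its calls.

With the shifted warm start, the two terms of the gap combine exactly.

**Lemma 1.** *Let $p,p'$ be the proximal points of $s,s'$, and let $g=\nabla\Phi(s)$ and $g'=\nabla\Phi(s')$. For every $x\in\operatorname{dom}F$,*

$$E(s;\,x+s-s',\,x)=\mathrm{err}_{s'}(x)+\tfrac1{2\lambda}\|g-g'\|^2+V_p^F(p')\ \le\ \mathrm{err}_{s'}(x)+S(s,s').$$

As in RECAPP, the momentum step uses an unbiased estimate of the proximal point.

**Lemma 2 (MLMC, after [2, 6]).** *There is a procedure $\mathrm{Solve}(s;x_{\rm init},x_{\rm prev})$ that, on an input with gap $E$, returns $(x,\tilde x)$ with*

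$$\mathbb E\,\mathrm{err}_s(x)\le \frac E{100},\qquad \mathbb E\tilde x=\mathrm{prox}(s),\qquad \lambda\,\mathbb E\|\tilde x-\mathrm{prox}(s)\|^2\le \frac E{100}.$$

*In expectation it makes six calls to ApproxProx, of total length at most $2\sqrt E$.*

**Algorithm 1: Damped RECAPP.** Parameters: $\eta_0\le1/16$ and epoch count $K$.

1. Set $s=x=\bar x$. Repeat $x\gets\mathrm{ApproxProx}(s;x,x)$ a total of $\lceil\log_8\eta_0^{-1}\rceil$ times.
2. For $k=0,\dots,K-1$, set $\eta_k=\min\{4^k\eta_0,1/16\}$ and $(s,x)\gets\mathrm{Epoch}(s,x,\eta_k)$.
3. Return $x$.

**Algorithm 2: $\mathrm{Epoch}(s,x,\eta)$.**

1. Set $\alpha=\sqrt{\eta/\kappa}$, $t_0=\lceil\eta^{-1}\log\eta^{-1}\rceil$ and $T=t_0+\lceil216/\alpha\rceil$.
2. Set $s_{-1}=s_0=s$ and $x_{-1}=\tilde x_{-1}=x$.
3. For $t=0,\dots,T$:
   - $(x_t,\tilde x_t)\gets\mathrm{Solve}(s_t;\ x_{t-1}+s_t-s_{t-1},\ x_{t-1})$;
   - $s_{t+1}\gets(1-\eta)s_t+\eta\tilde x_t+(1-\alpha)(\tilde x_t-\tilde x_{t-1})$.
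4. Return $(s_T,x_T)$.

### 4.2 Complexity Bounds

The main step is a guarantee for one epoch. Let $E_t$ be the gap of the input to its $t$-th Solve.

**Lemma 3 (One epoch).** *Let $F$ be $\gamma$-strongly convex and $\eta\le1/16$. Suppose the input satisfies $\mathbb E\Phi(s)-F^\star\le\Delta$ and $\mathbb E\,\mathrm{err}_s(x)\le\eta\Delta$. Then the output satisfies both inequalities with $\Delta/8$ in place of $\Delta$, and*

$$\sum_{t=0}^T\mathbb EE_t\le22\,\eta\Delta .$$

*Proof sketch.* Let $q_t$ be the momentum. The energy $\eta(\Phi(s_t)-F^\star)+\frac\lambda2\|q_t\|^2+\frac1{10}E_t$ starts at $O(\eta\Delta)$ and loses $E_{t+1}/10$ per step in expectation. This bounds the gaps. A second potential bounds $\sum_t\langle\nabla\Phi(s_t),s_t-s^\star\rangle$, where $s^\star$ minimizes $\Phi$. It may start large, but its excess decays at rate $\eta$ and is absorbed by time $t_0$. The average energy after $t_0$ is then small, and monotonicity transfers this to the last iterate. ∎

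**Theorem 1 (Damped RECAPP).** *Let $F$ be $\gamma$-strongly convex, $\Delta=F(\bar x)-F^\star$, and $N,K\ge1$. Run Algorithm 1 with*

$$\eta_0=\min\Big\{\frac1{16},\ \max\Big\{\frac{\kappa}{N^2},\frac{\log^2(e\kappa)}{\kappa}\Big\}\Big\}.$$

*Its output satisfies $\mathbb EF(x)-F^\star\le2\cdot8^{-K}\Delta$. It makes $O(N+K\sqrt\kappa)$ calls in expectation, and*

$$\mathbb E\mathcal L=O\Big(\sqrt{\kappa\Delta/N}+\sqrt{\Delta\log(e\kappa)}\Big).$$

The algorithm does not need to know $\Delta$. This lets us follow a regularization path and pay only for the suboptimality actually present at each stage.

**Proposition 1 (Convex functions).** *Suppose $F$ has a minimizer within distance $R$ of $\bar x$, and $F(\bar x)-F^\star\le\Delta\le\lambda R^2/2$. For all $\epsilon\le\Delta/4$ and $N\ge1$, some proximal scheme attains expected error $\epsilon$ with $O(N+\sqrt{\lambda R^2/\epsilon})$ expected calls and*

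$$\mathbb E\mathcal L=O\Big(R\sqrt{\frac\lambda N}\,\log\frac\Delta\epsilon+\sqrt{\Delta\log\frac{\lambda R^2}\Delta}\Big).$$

### 4.3 Lower Bounds

Here every call returns the exact proximal point. We bound only the Euclidean part $D_t=\frac\lambda2\|x_{\rm init}-\mathrm{prox}(s)\|^2$ of the $t$-th gap. The scheme may choose $x_{\rm init}$ by any rule.

**Theorem 2 (Cube-root law).** *Fix $\lambda,\gamma,\Delta>0$, an integer $N\ge1$ and $\beta\in(0,1)$. There is a distribution over $\gamma$-strongly convex functions in dimension $O(N^3\log(2N/\beta))$, all with $F(0)-F^\star\le\Delta$, with the following property. For every scheme that makes at most $N$ calls, with probability at least $1-\beta$, either its output has error above $\Delta/8$ or*

$$\sum_tD_t^{1/3}\ge\frac1{15}\Big(\frac{\lambda\Delta}\gamma\Big)^{1/3}\qquad\text{and hence}\qquad\mathcal L\ge\frac1{60}\sqrt{\frac{\lambda\Delta}{\gamma N}} .$$

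**Proposition 2 (The logarithm is necessary).** *Fix $\lambda,R,\Delta,N,\beta$ and $\epsilon\le\Delta/4$. There is a distribution over convex functions, all with $F(0)-F^\star\le\Delta$ and a minimizer of norm at most $R$, with the following property. For every scheme that makes at most $N$ calls, with probability at least $1-\beta$, either its output has error above $\epsilon$ or*

$$\mathcal L=\Omega\Big(R\sqrt\lambda\,\min\Big\{1,\frac{\log(\Delta/\epsilon)}{\sqrt N}\Big\}\Big).$$

Both bounds extend to guarantees in expectation. If a scheme makes $N$ expected calls and has expected error $\epsilon/4$, stop it after $4N$ calls. By Markov's inequality it still has error at most $\epsilon$ with probability at least $1/2$. Taking $\beta=1/4$ then bounds its expected length from below.

## 5 Smooth Minimization

We now minimize an $L$-smooth and $(L/\kappa)$-strongly convex function $\Phi$ on $\mathbb R^d$, using queries for its value and gradient. We assume $\kappa\ge10^5$, $\Phi(\bar x)-\min\Phi\le\Delta$ and $\epsilon\le\Delta/8$. The dimension is unrestricted.

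A method starts at $s_0=\bar x$. It *reaches* accuracy $\epsilon$ if its last answered query is $\epsilon$-optimal. Its *Bregman length* is $\sum_t\sqrt{S(s_t,s_{t-1})}$.

View $\Phi$ as an envelope with $\lambda=L$. One gradient $g_t=\nabla\Phi(s_t)$ then gives an exact proximal point, and Algorithm 2 becomes the deterministic recursion

$$s_{t+1}=s_t-\frac\eta Lg_t+(1-\alpha)\Big(s_t-s_{t-1}-\frac{g_t-g_{t-1}}L\Big).$$

**Theorem 3 (Bregman length).** *For every $N\ge1$, a deterministic method reaches accuracy $\epsilon$ with $O(N+\sqrt\kappa\log\frac\Delta\epsilon)$ queries and Bregman length*

$$O\Big(\sqrt{\kappa\Delta/N}+\sqrt{\Delta\log\kappa}\Big).$$

*Conversely, suppose a randomized method makes at most $N$ queries and reaches accuracy $\epsilon$ with probability at least $1/2$ on every instance. Then on some instance its expected Bregman length is at least a constant times this quantity.*

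Next we consider an oracle that works only from a good warm start. A query to the *$\delta$-local oracle* names a point $s$ and a previously answered point $s'$. The oracle answers at $s$ if $S(s,s')\le\delta$, and otherwise reports failure. The point $\bar x$ is answered at the outset.

This idealizes gradients that come from a locally convergent inner solver. For example, let $\Phi(s)=\max_yf(s,y)$, with $f$ convex in $s$ and $-f(s,\cdot)$ self-concordant. The maximizer for $s'$ is $S(s,s')$-optimal for $s$. When this quantity is below an absolute constant, Newton's method converges quadratically from it [16].

**Theorem 4 (Local oracle).** *A deterministic method reaches accuracy $\epsilon$ with*

$$O\Big(\sqrt\kappa\log\frac\Delta\epsilon+\Big(\frac{\kappa\Delta}\delta\Big)^{1/3}+\sqrt{\frac\Delta\delta\log\kappa}\Big)$$

*queries to the $\delta$-local oracle, counting failures. Each of the last two terms is necessary, even for randomized methods that succeed with probability $1/2$.*

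*Proof sketch.* Bisection crosses a segment of divergence $S$ in $O(1+\sqrt{S/\delta})$ queries. We apply it to each step of the method in Theorem 3 and optimize $N$. For the lower bound, every answered query contributes at most $\delta^{1/3}$ to the sum in Theorem 2. ∎

The first term is the usual accelerated rate. For $\Delta/\delta=\kappa$, the two ends of the tradeoff give about $\kappa^{3/4}$ and $\kappa$ queries. The optimum is about $\kappa^{2/3}$, and it is attained strictly between them.

## 6 Max-structured Minimization

Consider

$$\min_{x\in\mathcal X}F(x),\qquad F(x)=\max_{y\in\mathcal Y}f(x,y),$$

where $\mathcal X$ and $\mathcal Y$ are known closed convex sets. As in [6], $f$ is $L$-smooth, convex in $x$ and $\mu$-strongly concave in $y$. We assume that $F$ is $\gamma$-strongly convex, that $\gamma,\mu\le L/2$, and that $F(\bar x)-F^\star\le\Delta$. Set $\kappa=1+2L^2/(\mu\gamma)$.

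A query at $x\in\mathcal X$ returns the best response $y(x)$, together with $F(x)$ and $\nabla F(x)$. A method begins by querying $\bar x$ and outputs its last query. Its *recourse* is $\sum_t\|y(x_t)-y(x_{t-1})\|$, summed over consecutive queries.

**Theorem 5 (Recourse).** *For all $N\ge1$ and $\epsilon\le\Delta/16$, some method attains expected error $\epsilon$ with $O(N+\sqrt\kappa\log\frac\Delta\epsilon)$ expected queries and expected recourse*

$$O\Big(\frac L\mu\sqrt{\frac\Delta{\gamma N}}+\sqrt{\frac{\Delta\log\kappa}\mu}\Big).$$

*Every method that makes at most $N$ queries and attains expected error $\epsilon$ on all instances has expected recourse $\Omega\big(\frac L\mu\sqrt{\Delta/(\gamma N)}\big)$ on some instance.*

The upper bound combines Theorem 1 with an inequality from [6], which bounds the distance between best responses by $V^F$. The lower bound holds already for quadratic $f$, with $\mathcal Y$ the nonnegative orthant.

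## 7 Discussion

The gap in the RECAPP criterion has an exact tradeoff with the number of iterations, and a single relaxation parameter traces it. For $N\le\kappa/\log\kappa$, the shifted previous solution is, up to a constant, as good a warm start as any rule can provide in the worst case.

The results have three limitations. First, damping helps only when cost grows with the size of the gap. It does not improve the gradient counts that [6] obtains with SVRG or mirror-prox. Second, the term $\sqrt{\Delta\log\kappa}$ is proved necessary only for Bregman length. With arbitrary warm starts and $N>\kappa/\log\kappa$, our bounds do not match. Third, the lower bounds assume black-box access in high dimension. They fail for unconstrained quadratics, whose Hessian can be explored with arbitrarily short steps. We leave open the tradeoff in fixed dimension and under a Lipschitz Hessian.

## A Proofs for Section 4

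### A.1 Upper bounds

In the proofs of Lemmas 1–3 we divide $F$ by $\lambda$, so that $\lambda=1$.

**Proof of Lemma 1.** Since $x+s-s'-p=(x-p')+(g-g')$,

$$\tfrac12\|x+s-s'-p\|^2=\tfrac12\|x-p'\|^2+\langle g-g',x-p'\rangle+\tfrac12\|g-g'\|^2 .$$

The definition of $V^F$ gives

$$V_p^F(x)=V_{p'}^F(x)+V_p^F(p')-\langle g-g',x-p'\rangle .$$

Adding these proves the identity. For the inequality, note that

$$V_p^F(p')\le V_p^F(p')+V_{p'}^F(p)=\langle g-g',p-p'\rangle=S(s,s')-\|g-g'\|^2.\qquad∎$$

**Proof of Lemma 2.** Let $x^{(0)}=\mathrm{ApproxProx}(s;x_{\rm init},x_{\rm prev})$ and $x^{(j+1)}=\mathrm{ApproxProx}(s;x^{(j)},x^{(j)})$. Then $\mathbb E\,\mathrm{err}_s(x^{(j)})\le8^{-j-1}E$. With $p=\mathrm{prox}(s)$, it follows that

$$\mathbb E\|x^{(j)}-p\|^2\le2\cdot8^{-j-1}E,\qquad \mathbb E\|x^{(j)}-x^{(j-1)}\|^2\le4.5\cdot8^{-j}E .$$

Independently draw $I\ge1$ with $\Pr(I=i)=2^{-i}$, and return

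$$x=x^{(3)},\qquad\tilde x=x^{(3)}+2^I\big(x^{(3+I)}-x^{(2+I)}\big).$$

Telescoping gives $\mathbb E\tilde x=\lim_j\mathbb Ex^{(j)}=p$. Moreover,

$$\mathbb E\|\tilde x-p\|^2\le4\cdot8^{-4}E+9\sum_{i\ge1}2^i8^{-3-i}E=3.5\cdot8^{-3}E\le E/100 .$$

The expected number of calls is $4+\mathbb EI=6$. Their expected length is at most $\sum_{j\ge0}8^{-j/2}\sqrt E\le2\sqrt E$. ∎

**Proof of Lemma 3.** Note that $\alpha\le1/4$, and put $\theta=1-\alpha$. Define

$$g_t=\nabla\Phi(s_t),\quad p_t=s_t-g_t,\quad\zeta_t=\tilde x_t-p_t,\quad q_t=\theta(p_t-\tilde x_{t-1}),\quad u_t=q_t-\eta g_t,$$

and let $S_{t+1}=S(s_{t+1},s_t)$. The vectors $s_t,g_t,q_t,u_t$ are determined before the $t$-th Solve, and $\zeta_t$ has conditional mean zero. The update reads

$$s_{t+1}-s_t=u_t+(\theta+\eta)\zeta_t,\qquad q_{t+1}=\theta\big(s_{t+1}-s_t-\zeta_t-(g_{t+1}-g_t)\big). \tag{2}$$

Lemmas 1 and 2 give

$$\mathbb EE_{t+1}\le\mathbb ES_{t+1}+\tfrac1{100}\mathbb EE_t,\qquad\mathbb E\|\zeta_t\|^2\le\tfrac1{100}\mathbb EE_t. \tag{3}$$

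*Step 1: Energy.* Write $h=g_{t+1}-g_t$. By (2),

$$\theta^{-2}\|q_{t+1}\|^2=\|u_t+(\eta-\alpha)\zeta_t\|^2-2S_{t+1}+2\langle h,\zeta_t\rangle+\|h\|^2 .$$

We have $2\langle h,\zeta_t\rangle\le\frac14\|h\|^2+4\|\zeta_t\|^2$, and $\|h\|^2\le S_{t+1}$ by (1). Since $\theta^2\le\theta$,

$$\mathbb E\|q_{t+1}\|^2\le\theta\,\mathbb E\big[\|u_t\|^2-\tfrac34S_{t+1}+5\|\zeta_t\|^2\big]. \tag{4}$$

Convexity gives $\Phi(s_{t+1})-\Phi(s_t)\le\langle g_t,s_{t+1}-s_t\rangle+S_{t+1}$. The identity $q_t=u_t+\eta g_t$ gives $\eta\langle g_t,u_t\rangle\le\frac12\|q_t\|^2-\frac12\|u_t\|^2$. Define

$$H_t=\mathbb E\big[\eta(\Phi(s_t)-F^\star)+\tfrac12\|q_t\|^2\big].$$

Combining the last two inequalities with (4), and using $\frac38\theta-\eta\ge\frac15$, we obtain

$$H_{t+1}-H_t\le\mathbb E\big[-\tfrac\alpha2\|u_t\|^2-\tfrac15S_{t+1}+\tfrac52\|\zeta_t\|^2\big]. \tag{5}$$

By (3), the potential $P_t=H_t+\frac1{10}\mathbb EE_t$ therefore satisfies

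$$P_{t+1}\le P_t-\tfrac\alpha2\mathbb E\|u_t\|^2-\tfrac1{10}\mathbb EE_{t+1}.$$

Since $\frac12\|q_0\|^2\le E_0=\mathrm{err}_s(x)$, we have $P_0\le2.1\eta\Delta$. Set $W=3\eta\Delta/\alpha$, which is at least $12\eta\Delta$. Summing over $t$ yields

$$P_t\le\alpha W,\qquad\sum_{t\le T}\mathbb EE_t\le22\eta\Delta,\qquad\sum_{t<T}\mathbb E\|u_t\|^2\le2W,\qquad\sum_{t\le T}\mathbb E\|\zeta_t\|^2\le\frac W{50}. \tag{6}$$

*Step 2: A second potential.* Let $s^\star$ minimize $\Phi$, and define

$$z_t=s_t-s^\star,\qquad\psi(s)=\theta(\Phi(s)-F^\star)+\tfrac\alpha2\|s-s^\star\|^2,\qquad m_t=q_t+\nabla\psi(s_t).$$

Equation (2) gives $m_{t+1}=m_t-\eta g_t+\eta\zeta_t$. Hence $m_{t+1}-\nabla\psi(s_t)=u_t+\eta\zeta_t$. Put

$$Q_t=\mathbb E[\langle m_t,z_t\rangle-\psi(s_t)],\qquad G_t=\mathbb E\langle g_t,z_t\rangle,\qquad c_t=\mathbb E[\|u_t\|^2+\|\zeta_t\|^2].$$

By convexity of $\psi$,

$$Q_{t+1}-Q_t\le\mathbb E\langle m_{t+1}-m_t,z_t\rangle+\mathbb E\langle m_{t+1}-\nabla\psi(s_t),s_{t+1}-s_t\rangle\le-\eta G_t+c_t. \tag{7}$$

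By (6), $\sum_{t<T}c_t\le3W$. To bound $Q_t$ itself, expand

$$\langle m_t,z_t\rangle-\psi(s_t)=\langle q_t,z_t\rangle+\theta\big(\langle g_t,z_t\rangle-\Phi(s_t)+F^\star\big)+\tfrac\alpha2\|z_t\|^2 .$$

The middle term lies between $0$ and $\langle g_t,z_t\rangle$. Strong convexity and $\alpha^2=\eta/\kappa$ give $\frac{\alpha^2}2\|z_t\|^2\le\eta(\Phi(s_t)-F^\star)$. So both $\mathbb E|\langle q_t,z_t\rangle|$ and $\frac\alpha2\mathbb E\|z_t\|^2$ are at most $H_t/\alpha\le W$. Thus

$$-W\le Q_t\le2W+G_t. \tag{8}$$

*Step 3: Convergence.* Inequalities (7) and (8) imply

$$Q_{t+1}-2W\le(1-\eta)(Q_t-2W)+c_t .$$

Smoothness and strong convexity give $G_0\le2\sqrt\kappa\,\Delta$. Since $(1-\eta)^{t_0}\le\eta$ and $W=3\sqrt{\eta\kappa}\,\Delta$, we get $(1-\eta)^{t_0}G_0\le W$. Hence $Q_{t_0}\le3W+\sum_{t<t_0}c_t$.

Summing (7) from $t_0$ and using $Q_T\ge-W$ gives $\eta\sum_{t=t_0}^{T-1}G_t\le7W$. Convexity gives $\mathbb E\Phi(s_t)-F^\star\le G_t$. Together with (4) and (6), this shows

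$$\sum_{t=t_0}^{T-1}P_t\le7W+\Big(W+\frac W{20}\Big)+2.2\,\eta\Delta\le9W .$$

As $P_t$ is nonincreasing, $P_T\le9W\alpha/216=\eta\Delta/8$. It follows that $\mathbb E\Phi(s_T)-F^\star\le\Delta/8$ and $\mathbb E\,\mathrm{err}_{s_T}(x_T)\le\mathbb EE_T/100\le\eta\Delta/8$. ∎

**Proof of Theorem 1.** Initially both $\Phi(\bar x)-F^\star$ and $\mathrm{err}_{\bar x}(\bar x)$ are at most $\Delta$. Step 1 of Algorithm 1 reduces the latter to $\eta_0\Delta$ in expectation, at expected length at most $2\sqrt\Delta$. Since $\eta_k$ is nondecreasing, Lemma 3 applies to epoch $k$ with $\Delta_k=8^{-k}\Delta$. The error bound follows from $F(x)\le\Phi(s)+\mathrm{err}_s(x)$.

Each $\eta_k$ either equals $1/16$ or is at least $\log^2(e\kappa)/\kappa$. In both cases $t_0=O(\sqrt{\kappa/\eta_k})$. So epoch $k$ has

$$O\big(\sqrt{\kappa/\eta_k}\big)=O\big(\sqrt\kappa+2^{-k}N\big)$$

iterations. Summing gives the call count, which also covers step 1.

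By Lemma 2, Lemma 3 and Cauchy–Schwarz, the expected length of epoch $k$ is

$$O\Big(\big(\sqrt{\kappa/\eta_k}\cdot\eta_k\Delta_k\big)^{1/2}\Big)=O\big(2^{-k}(\kappa\eta_0)^{1/4}\sqrt\Delta\big).$$

Finally, $(\kappa\eta_0)^{1/4}\le\sqrt{\kappa/N}+\sqrt{\log(e\kappa)}$. ∎

**Proof of Proposition 1.** Take $\bar x=0$ and $J=\lceil\log_2(2\Delta/\epsilon)\rceil$. For $0\le j\le J$, let

$$\gamma_j=2^{-j}\Delta/R^2,\qquad F_j=F+\tfrac{\gamma_j}2\|\cdot\|^2,\qquad b_j=(J-j+1)^{-2}.$$

The minimizer $o_j$ of $F_j$ has norm at most $R$.

We use the proximal parameter $\lambda-\gamma_j\ge\lambda/2$ for $F_j$, so that $\kappa_j=\lambda/\gamma_j$. Up to a constant, the subproblem of $F_j$ at $s$ equals $F^\lambda_{s'}$ with $s'=(1-\gamma_j/\lambda)s$. The gap for $F$ is at most twice the gap for $F_j$. Two consecutive calls for $F$ therefore implement one call for $F_j$, and at most double its expected length.

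Stage $j$ applies Theorem 1 to $F_j$, starting from the previous output $\bar x_{j-1}$, where $\bar x_{-1}=0$. It uses budget $\lceil N/J\rceil$ and the least $K_j$ with $8^{1-K_j}\le b_j^2$. Let

$$\Gamma_j=\mathbb E[F_j(\bar x_{j-1})-F_j(o_j)]/\gamma_j ,$$

so that $\Gamma_0\le R^2$. If $\Gamma_j\le4R^2$, then

$$\mathbb EF_j(\bar x_j)-F_j(o_j)\le b_j^2\gamma_jR^2,\qquad\mathbb E\|\bar x_j-o_j\|\le\sqrt2\,b_jR .$$

Now use $F_{j+1}=F_j-\frac{\gamma_{j+1}}2\|\cdot\|^2$, together with $F_j(o_{j+1})\ge F_j(o_j)$ and $\|\bar x_j\|^2\ge\|o_j\|^2-2R\|\bar x_j-o_j\|$. These give

$$\Gamma_{j+1}\le3.5\,b_jR^2+\tfrac12\big(\|o_{j+1}\|^2-\|o_j\|^2\big)\le4R^2 .$$

By induction this holds for all $j$, and telescoping gives $\sum_j\Gamma_j=O(R^2)$.

The final expected error is at most $\frac32\gamma_JR^2\le\epsilon$. Since $K_j=O(\log(J-j+2))$, the expected number of calls is $O(N+\sum_jK_j\sqrt{\kappa_j})=O(N+\sqrt{\lambda R^2/\epsilon})$. By Jensen's inequality, the expected length is of order

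$$\sum_j\Big(\sqrt{\lambda\Gamma_jJ/N}+\sqrt{\gamma_j\Gamma_j\log(e\kappa_j)}\Big)=O\Big(JR\sqrt{\lambda/N}+\sqrt{\Delta\log(\lambda R^2/\Delta)}\Big).$$

Here we used Cauchy–Schwarz on the first sum and geometric decay on the second. ∎

### A.2 Lower bounds

**Construction.** Fix an integer $J\ge1$ and a scale $\varrho>0$. Set $M=12N$ and $n=\lceil2M^2\log(6N(MJ)^2/\beta)\rceil$. Points have the form $x=(\xi,x^1,\dots,x^{MJ})$, with $\xi\in\mathbb R$ and $x^j\in\mathbb R^n$. We use the Euclidean norm

$$\|x\|^2=\varrho^2\Big(\xi^2+\frac1M\sum_j|x^j|^2\Big),$$

where $|\cdot|$ is the standard norm on $\mathbb R^n$. Let $\mathcal B=\{x:0\le\xi\le1,\ |x^j|\le1\text{ for all }j\}$. The *depth* of $x\in\mathcal B$ is $\ell(x)=M\log\frac1{1-\xi}\in[0,\infty]$.

Draw $a_1,\dots,a_{MJ}$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Define the affine functions

$$w_j(x)=1-e^{j/M}(1-\xi)-a_j\cdot x^j .$$

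On $\mathcal B$ these equal $1-e^{(j-\ell(x))/M}-a_j\cdot x^j$. Let $\mathcal X_k=\{x\in\mathcal B:w_j(x)\le0\text{ for all }j\le k\}$. Every $\mathcal X_k$ contains $0$ and $\hat x=(1,a_1,\dots,a_{MJ})$.

Let $\Pi$ be the projection onto the unit ball of $\mathbb R^n$. Call $x$ *blind beyond $k$* if $|a_j\cdot\Pi x^j|<1/M$ for all $j>k$.

**Lemma 4.** *For each $k$, let a list of at most $3N$ points be generated from $a_1,\dots,a_k$ and independent randomness. With probability at least $1-\beta$, for every $k$, all points of list $k$ are blind beyond $k$.*

*Proof.* For a point of list $k$ and an index $j>k$, Hoeffding's inequality bounds the failure probability by $2e^{-n/(2M^2)}$. There are at most $3N(MJ)^2$ such events. ∎

**Lemma 5.** *(a) If $x\in\mathcal B$ is blind beyond $k$ and $\ell(x)\le k$, then $w_j(x)<0$ for all $j>k$.*

*(b) Let $k<k'\le MJ$ be integers, let $\ell>k'-1$, and let $r=(k'-k-4)_+/M$. Then*

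$$\frac1M\sum_{j>k}\Big(1-e^{(j-\ell)/M}-\frac1M\Big)_+^2\ge\frac1{48}\min\{r^3,r\}.$$

*Proof.* Part (a) follows from $1-e^{1/M}\le-1/M$.

For (b), take $j=k'-3-i$ with $1\le i\le Mr$. Then $j>k$ and $\ell-j>i+2$. Since $1-e^{-v}\ge\frac12\min\{1,v\}$ for $v\ge0$, the expression in parentheses is at least

$$\tfrac12\min\{1-2/M,\ i/M\}\ge\tfrac14\min\{1,i/M\}.$$

The left side is therefore at least $\frac1{16}\int_0^r\min\{1,v\}^2dv\ge\frac1{48}\min\{r^3,r\}$. ∎

For $\gamma\ge0$, let $F_k(x)=\frac\gamma2\|x\|^2-\Delta\xi$ on $\mathcal X_k$, and $F_k=+\infty$ elsewhere. The hard instance is $F=F_{MJ}$. It satisfies $F(0)-F^\star\le\Delta$.

**Lemma 6.** *Run on $F$ a scheme that makes at most $N$ exact calls. With probability at least $1-\beta$ there are numbers $r_t\in[0,J]$ such that*

$$D_t\ge\frac{\lambda\varrho^2}{96}\min\{r_t^3,r_t\},$$

*and such that $\sum_tr_t\ge J/2$ if the output is feasible and has depth at least $MJ$.*

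*Proof.* Run the scheme on every $F_k$ with the same random bits. Let list $k$ contain the centers, the initial points and the output of run $k$. Assume the event of Lemma 4.

Let $p_t$ be the answers in the run on $F$. Define $k_0=0$ and

$$k_t=\min\Big\{MJ,\ \Big\lceil\max_{i\le t}\ell(p_i)\Big\rceil\Big\},\qquad r_t=\frac{(k_t-k_{t-1}-4)_+}M. \tag{9}$$

We claim that for every $k\ge k_t$, the runs on $F$ and $F_k$ receive the same first $t$ answers. This is trivial for $k=MJ$, so let $k<MJ$. By induction on $t$, both runs choose the same $t$-th center $s$, and it is blind beyond $k$.

Once $\xi$ is fixed, the proximal problem separates over the blocks. So $p_t^j$ is the projection of $\frac\lambda{\lambda+\gamma}s^j$ onto

$$\big\{v:\ |v|\le1,\ \ a_j\cdot v\ge1-e^{(j-\ell(p_t))/M}\big\}.$$

For $j>k$, the right side of the second constraint is at most $-1/M$. The point $\Pi(\frac\lambda{\lambda+\gamma}s^j)$ equals $\Pi s^j$ times a factor in $[0,1]$, so it satisfies that constraint strictly. It must therefore equal $p_t^j$. All constraints beyond $k$ are thus slack at $p_t$. By convexity, $p_t$ is also the proximal point for $F_k$, which proves the claim.

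In particular, the $t$-th initial point is blind beyond $k_{t-1}$. For $j>k_{t-1}$, feasibility of $p_t$ gives

$$|p_t^j-x_{\rm init}^j|\ge a_j\cdot(p_t^j-\Pi x_{\rm init}^j)\ge1-e^{(j-\ell(p_t))/M}-1/M .$$

If $k_t>k_{t-1}$, then $\ell(p_t)>k_t-1$, and Lemma 5(b) gives the bound on $D_t$. Otherwise $r_t=0$ and the bound is trivial.

Let $k$ be the last value of $k_t$. The output is blind beyond $k$. Suppose it is feasible with depth at least $MJ$. If $k<MJ$, then constraint $j=k+1$ gives $1/M>\frac12\min\{1,(MJ-j)/M\}$. So $k\ge MJ-2$ in all cases, and

$$\sum_tr_t\ge(MJ-2-4N)/M\ge J/2.\qquad∎$$

**Proof of Theorem 2.** Take $J=1$ and $\varrho^2=\Delta/(4\gamma)$. Then

$$F^\star\le F(\hat x)=-\tfrac34\Delta,\qquad F(x)\ge\Delta(\xi^2/8-\xi). \tag{10}$$

A point with error at most $\Delta/8$ thus has $\xi\ge4-\sqrt{11}>1-1/e$, so its depth is at least $M$. Since $r_t\le1$, Lemma 6 gives

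$$\sum_tD_t^{1/3}\ge\frac12\Big(\frac{\lambda\Delta}{384\gamma}\Big)^{1/3}\ge\frac1{15}\Big(\frac{\lambda\Delta}\gamma\Big)^{1/3}.$$

Hölder's inequality gives $\sum_tD_t^{1/3}\le N^{1/3}\mathcal L^{2/3}$, and the bound on $\mathcal L$ follows. ∎

**Proof of Proposition 2.** Take $\gamma=0$, $J=\lfloor\log(\Delta/\epsilon)\rfloor$ and $\varrho^2=R^2/(2J)$. Then $\hat x$ is a minimizer of norm at most $R$. Every $\epsilon$-optimal point has $1-\xi\le\epsilon/\Delta$, and hence depth at least $MJ$.

By Lemma 6, either the terms with $r_t\le1$ or those with $r_t>1$ sum to at least $J/4$. In the first case, these terms have $\sum r_t^{3/2}\ge(J/4)^{3/2}/\sqrt N$. In the second, they have $\sum r_t^{1/2}\ge(J/4)^{1/2}$. Multiplying by $\varrho\sqrt{\lambda/96}$ proves the claim. ∎

## B Proofs for Section 5

**Proof of Theorem 3.** *Upper bound.* With exact proximal points, $\zeta_t=0$ and $q_0=0$. Inequality (5) then gives $\sum_tS_t\le5\eta_k\Delta_k$ in epoch $k$. Each epoch starts at the last query of the previous one. The summation in the proof of Theorem 1 now gives both bounds.

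*First term.* Let $\Phi$ be the envelope of the instance of Theorem 2, with $\lambda=L$, $\gamma=L/(\kappa-1)$ and $N+1$ calls. On this instance, $\mathrm{prox}(s)$ determines both $\Phi(s)$ and $\nabla\Phi(s)$. A gradient method can therefore be simulated by a proximal scheme, as follows.

At $s_0=0$, use $x_{\rm init}=0$. This gives $D_0=\|g_0\|^2/(2L)\le\Delta$. At a later query $s_t$, choose any earlier query $s_t'$ and use $x_{\rm init}=s_t-\nabla\Phi(s_t')/L$. By (1), this gives $D_t\le S(s_t,s'_t)$. Finally, output the proximal point of the last query $s$, which satisfies $F(\mathrm{prox}(s))\le\Phi(s)$.

Theorem 2 shows that, except with probability $\beta$, reaching accuracy $\epsilon$ implies

$$\sum_{t\ge1}S(s_t,s'_t)^{1/3}\ge\tfrac1{15}((\kappa-1)\Delta)^{1/3}-\Delta^{1/3}\ge\tfrac1{25}(\kappa\Delta)^{1/3}. \tag{11}$$

Take $s_t'=s_{t-1}$ and $\beta=1/4$, and apply Hölder's inequality.

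*Second term.* Choose $\sigma$ with $\sigma(\frac12\log\kappa-1+\kappa^{-1/2})=\Delta$. Then $\frac14\log\kappa\le\Delta/\sigma\le\frac12\log\kappa$. In one dimension, let $\bar x=\sqrt{\sigma/L}$ and

$$\Phi(s)=\sigma\Big(\frac{s}{\sqrt\kappa\,\bar x}-\log s\Big)\quad\text{on }[\bar x,\sqrt\kappa\,\bar x].$$

Extend $\Phi$ by its second-order Taylor polynomial at each endpoint. Then $L/\kappa\le\Phi''\le L$, the minimizer is $\sqrt\kappa\,\bar x$, and the initial error is $\Delta$.

On the interval, $\Phi(\bar x)-\Phi(s)\le\sigma\log(s/\bar x)$. So every $\epsilon$-optimal point is at least $b=\bar xe^{\Delta/(2\sigma)}$, and $b$ lies in the interval. By Cauchy–Schwarz, $\sqrt{S(s,s')}\ge|\int_{s'}^s\sqrt{\Phi''}|$. Every sequence from $\bar x$ to an $\epsilon$-optimal point therefore has Bregman length at least

$$\int_{\bar x}^b\frac{\sqrt\sigma}s\,ds=\frac\Delta{2\sqrt\sigma}\ge\frac14\sqrt{\Delta\log\kappa}. \tag{12}$$

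This proves the second term. ∎

**Proof of Theorem 4.** *Upper bound.* To move from an answered point $s'$ to $s$, query $s$. On failure, recursively cross the first half of the segment and then the second half.

Write $S=S(s,s')$. The divergences of the $2^i$ dyadic pieces at level $i$ sum to $2^{-i}S$, by telescoping. So at most $\min\{2^i,2^{-i}S/\delta\}$ of them fail. Summing over $i$ shows that the crossing takes $O(1+\sqrt{S/\delta})$ queries.

Applying this to each step of the method in Theorem 3 costs

$$O\Big(N+\sqrt\kappa\log\frac\Delta\epsilon+\sqrt{\frac{\kappa\Delta}{N\delta}}+\sqrt{\frac\Delta\delta\log\kappa}\Big)$$

queries. Choose $N=\lceil(\kappa\Delta/\delta)^{1/3}\rceil$.

*Lower bounds.* Every answered point is joined to $\bar x$ by a chain of answered points with divergence at most $\delta$ per link. Inequality (12) thus gives the third term.

For the second term, suppose the method makes at most $N$ queries. Each of the $2^N$ patterns of successes and failures defines an ordinary gradient method. It simulates the given method, reports failures as the pattern prescribes, and queries the gradient otherwise.

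Apply (11) to each of these methods with $\beta=2^{-N-2}$, taking $s'_t$ to be the reference point of the query. The hard distribution does not depend on the method. By a union bound, with probability at least $3/4$ the implication holds for all patterns, including the one that actually occurs.

So with probability at least $1/4$, the method succeeds and (11) holds with every term at most $\delta^{1/3}$. Hence $N\ge\frac1{25}(\kappa\Delta/\delta)^{1/3}$. ∎

## C Proofs for Section 6

**Proof of Theorem 5.** *Upper bound.* We have $\nabla F(x)=\nabla_xf(x,y(x))$, and $y(\cdot)$ is $(L/\mu)$-Lipschitz. So $F$ is $\lambda$-smooth on $\mathcal X$ for $\lambda=2L^2/\mu$.

Let $p$ be a proximal point and $x\in\mathcal X$. As observed in [6], strong concavity in $y$ and convexity in $x$ give

$$\tfrac\mu2\|y(x)-y(p)\|^2\le F(x)-f(x,y(p))\le F(x)-F(p)-\langle\nabla F(p),x-p\rangle .$$

By smoothness and the optimality of $p$, it follows that

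$$\tfrac\mu2\|y(x)-y(p)\|^2\le\min\big\{\tfrac\lambda2\|x-p\|^2,\ V_p^F(x)\big\}. \tag{13}$$

Implement ApproxProx by four projected gradient steps on $F_s^\lambda$, with step size $1/(2\lambda)$. Start from the projection $v_0$ of $x_{\rm init}$ onto $\mathcal X$. Since $F^\lambda_s$ is $\lambda$-strongly convex and $2\lambda$-smooth, the standard one-step inequality is

$$\mathrm{err}_s(v_{i+1})+\lambda\|v_{i+1}-p\|^2\le\tfrac\lambda2\|v_i-p\|^2 .$$

Hence $\mathrm{err}_s(v_4)\le E/8$, and $\frac\lambda2\|v_i-p\|^2\le E$ for all $i$. By (13), every $y(v_i)$ is within $\sqrt{2E/\mu}$ of $y(p)$.

Now consider two consecutive calls of Algorithm 1, with proximal points $p'$ and $p$. Either $p=p'$, or Lemma 1 bounds $V_p^F(p')$ by the gap $E$ of the later call. In both cases $\|y(p)-y(p')\|\le\sqrt{2E/\mu}$.

By the triangle inequality, the recourse is $O(\mathcal L/\sqrt\mu)$, including a final query at the output. Theorem 1 gives the upper bound.

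*Lower bound.* Use the construction of Appendix A.2 with $J=1$ and $\varrho^2=\Delta/(4\gamma)$. Take $\mathcal X=\mathcal B$ and $\bar x=0$. Take $\mathcal Y=\mathbb R_+^M$, with $\|y\|^2=\frac{\varrho^2}M\sum_jy_j^2$. Define

$$f_k(x,y)=\frac\gamma2\|x\|^2-\Delta\xi+\frac{L\varrho^2}{6M}\sum_{j\le k}y_jw_j(x)-\frac\mu2\|y\|^2,\qquad f=f_M .$$

The linear part of $x\mapsto(w_j(x))_j$ has operator norm at most $\sqrt{e^2+1}<3$. So $f$ is smooth with constant $\max\{\gamma,\mu\}+L/2\le L$.

The best response is $y_j(x)=\frac L{6\mu}w_j(x)_+$. Thus $F$ equals $\frac\gamma2\|x\|^2-\Delta\xi$ plus a convex nonnegative penalty that vanishes on $\mathcal X_M$. In particular $F(0)-F^\star\le\Delta$ and (10) holds. Every point with error at most $\Delta/8$ therefore has depth at least $M$.

Apply Lemma 4 with $\beta=1/4$ to the queries made on each $f_k$. Define $k_t$ and $r_t$ by (9), using the queries $x_t$ made on $f$ in place of $p_t$. By Lemma 5(a) and induction, the runs on $f$ and $f_k$ receive the same answers as long as all queries have depth at most $k$. Hence $x_t$ is blind beyond $k_{t-1}$, and $y_j(x_{t-1})=0$ for all $j>k_{t-1}$. Lemma 5(b) then gives

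$$\|y(x_t)-y(x_{t-1})\|^2\ge\Big(\frac L{6\mu}\Big)^2\frac{\varrho^2r_t^3}{48}.$$

By Markov's inequality, the last query has error at most $\Delta/8$ with probability at least $1/2$. With probability at least $1/4$, this happens together with the event of Lemma 4. In that case $\sum_tr_t\ge1/2$, so $\sum_tr_t^{3/2}\ge2^{-3/2}/\sqrt N$. The expected recourse is therefore $\Omega\big(\frac L\mu\sqrt{\Delta/(\gamma N)}\big)$. ∎
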